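# The Critical Margins of Densest Region Detection in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Eiron and Simon showed that the search for a densest cube, and the search for a densest ball, each pass from $\mathcal{NP}$-hard to polynomial at a critical value of a margin parameter. Measured in units of the radius, this value is $1/2$ for cubes and $0$ for balls. We ask which critical values occur when the hypotheses are the translates of an arbitrary centrally symmetric convex body with an efficiently computable norm.

For $\mathcal{NP}$-hardness under non-uniform reductions, we show that no other value occurs, provided that SAT needs circuits of size $2^{s^{\Omega(1)}}$ at all large input lengths $s$. If the problem is hard for one positive margin, then for every margin below $1/2$ it is hard even to approximate within $m^{1-\epsilon}$, where $m$ is the sample size. This happens exactly when the bodies have nearly cubical sections of polynomial dimension.

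For polynomial-time solvability the answer is different. If the norm lies between $\|\cdot\|_1/D$ and $\|\cdot\|_1$, for a rational $1\le D\le 3$, then every margin above $(D-1)/(D+1)$ can be handled in polynomial time. We construct polytopes for which this bound is exact unless $\mathrm{FPT}=\mathrm{W}[1]$.

## 1 Introduction

One way to summarize an un-labeled sample is to fix a shape in advance and to place it where it captures the most points. Ben-David, Eiron and Simon [4] studied the complexity of this task for balls and axis-aligned cubes. Having found both problems hard to approximate, they proposed a relaxation in which the competing hypothesis is credited only with the points that it contains with margin $\mu$. Their relaxation makes sense for any centrally symmetric convex body $K\subset\Re^n$, if the margin is measured in the norm whose unit ball is $K$:

> *Given $m$ points in $\Re^n$, find a translate of $K$ that contains at least as many of them as the best translate of $(1-\mu)K$.*

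Margins above $1/2$ are always easy, since it suffices to try the sample points as centers. For cubes, it is shown in [4] that every margin below $1/2$ is $\mathcal{NP}$-hard. (The value appears there as $1/4$, because the cubes have side 1 rather than radius 1.) For balls, every positive margin is easy. These two critical values are the endpoints of the possible range, and one might expect bodies of intermediate shape to fill the interval between them.

We prove that the lower bound for cubes extends as far as it possibly could. Suppose that the norms are efficiently computable, that reductions may be non-uniform, and that SAT needs circuits of size $2^{s^{\Omega(1)}}$ at all large lengths $s$. Then the following holds (Corollary 5.2):

> *If the relaxed problem for a family of symmetric convex bodies is $\mathcal{NP}$-hard for some $\mu>0$, then for every $\mu<1/2$ and $\epsilon>0$ it is $\mathcal{NP}$-hard to approximate within $m^{1-\epsilon}$.*

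Under these assumptions, the trivial algorithm is optimal for every family that is $\mathcal{NP}$-hard at any positive margin. Moreover, the hardness always has the same cause, namely a section of polynomial dimension that is almost a cube.

The absence of $\mathcal{NP}$-hardness does not imply a polynomial-time algorithm, and our second result shows how far apart the two can be. For efficiently computable norms within a rational factor $D\le3$ of the $\ell_1$-norm, we give a polynomial-time algorithm for every $\mu>(D-1)/(D+1)$. We then construct such norms for which no smaller margin admits one, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem 6.1). Under that assumption, every rational number in $[0,1/2]$ is the threshold of polynomial-time solvability for some explicit family of polytopes.

Most of the work following [4] concerns Euclidean balls. Core-sets give faster approximation schemes [3, 2]. Shenmaier [19] ruled out a fully polynomial scheme unless $\mathcal P=\mathcal{NP}$, and Gao, Shan, Srinivas and Vijayaraghavan [9] proved $\mathcal{NP}$-hardness for margins as large as $n^{-\epsilon}$. For general norms, Narayanan [15] gave fast deterministic algorithms that enlarge the radius by a constant factor. Ivanov [11] showed that a dimension-free approximate Helly theorem holds precisely in the spaces of non-trivial type. That condition fails for both $\ell_1$ and $\ell_\infty$, which lie on opposite sides of our classification. We know of no earlier classification of critical margins, and of no earlier example with a threshold strictly between $0$ and $1/2$.

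The proof of the first result starts from an algorithm that averages the centers of small sub-samples. This is Breiman's bagging [6], whose stability in Hilbert and Banach spaces was studied by Soloff, Barber and Willett [20], followed by boosting in the manner of Freund [8]. We use these as tools and claim no novelty for them. The main step is to turn a failure of this algorithm into a large cubical section.

Qualitative statements of that kind go back to Maurey and Pisier [14]. The standard quantitative tools are Pisier's logarithmic bound on the Rademacher projection [16], a theorem of Alon and Milman [1], and the blocking argument of James [12]; see [17] for related work on subspaces of $\ell_\infty^N$. In our setting they yield a section of dimension $n^{\Omega(1/\log\log n)}$, which is too small for a polynomial reduction. We replace the logarithmic bound by a constant, using the fact that random restrictions lower Fourier degree, as in [13].

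Section 2 fixes the definitions and collects the known results that we need. Section 3 derives hardness from cubical sections, and Section 4 gives the algorithm for bodies that lack them. Section 5 combines the two. Section 6 treats norms close to $\ell_1$, and Section 7 lists open questions. The geometric theorem behind Section 4 is proved in the appendix.

## 2 Definitions and Basic Results

Throughout, $n$ is the dimension, $m$ is the number of input points, and $N$ bounds the bit length of the input. Logarithms are to base 2.

### 2.1 The Relaxed Densest Translate Problem

A *body* is a compact convex set $K=-K$ in $\Re^n$ with non-empty interior. We write $\|\cdot\|$ for the norm with unit ball $K$, and $B(z,r)=z+rK$.

**Definition 2.1** *A family $\mathcal K=(K_n)_{n\ge1}$ of bodies $K_n\subset\Re^n$ is* efficient *if*

- *the norm of $K_n$ is within a factor $2^{\mathrm{poly}(n)}$ of the Euclidean norm, and*
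- *for rational $x$, the value $\|x\|$ can be computed to within $2^{-t}$ in time polynomial in $t$ and the length of $x$.*

**Definition 2.2** *Let $0\le\mu<1$. An input to the problem $\mathrm{DT}_{\mathcal K}[\mu]$ is a pair $(n,P)$, where $P$ is a multi-set of $m\ge2$ rational points in $\Re^n$. Put*
$$V_\mu(n,P)=\max_{c\in\Re^n}|P\cap B(c,1-\mu)| .$$
*A* solution *is a rational point $z$ with $|P\cap B(z,1)|\ge V_\mu(n,P)$. An* approximation within $R$ *is a rational point $z$ with $|P\cap B(z,1)|\ge V_\mu(n,P)/R$.*

We write $P_*$ for the set of input points in some optimal translate $B(c,1-\mu)$. The problem becomes easier as $\mu$ grows, so in all proofs we may take $\mu$ to be rational.

### 2.2 Two Notions of Critical Margin

We call a search problem *$\mathcal{NP}$-hard* if, for every function $f$ of polynomially bounded output length that solves it, SAT has polynomial-size circuits with oracle gates for $f$. **In our results, $\mathcal{NP}$-hardness always has this non-uniform meaning.** It is implied by hardness under the usual reductions, and it excludes polynomial-time algorithms unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.

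**Definition 2.3** *The* hardness threshold *of $\mathcal K$ is the supremum of those $\mu$ for which $\mathrm{DT}_{\mathcal K}[\mu]$ is $\mathcal{NP}$-hard, or $0$ if there are none. The* tractability threshold *of $\mathcal K$ is the infimum of those $\mu$ for which $\mathrm{DT}_{\mathcal K}[\mu]$ can be solved in polynomial time.*

Any proof that a problem is not $\mathcal{NP}$-hard needs an assumption. Ours is the following.

**Hypothesis (H)** *There is a $\sigma\in(0,1)$ such that, for all sufficiently large $s$, every circuit that decides SAT on formulas of length at most $s$ has size at least $2^{s^\sigma}$.*

### 2.3 Frames and Cubical Families

**Definition 2.4** *An* $L$-frame of size $b$ *for $K$ is a sequence $u_1,\dots,u_b$ of vectors of norm 1 such that $\|\sum_i\xi_iu_i\|\le L$ for all $\xi\in\{\pm1\}^b$.*

For such a frame and every $t\in\Re^b$,
$$(2-L)\|t\|_\infty\le\Big\|\sum_it_iu_i\Big\|\le L\|t\|_\infty. \tag{1}$$
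The upper bound holds by convexity. For the lower bound, choose $j$ with $|t_j|=\|t\|_\infty$. Then write $2t_ju_j$ as the sum of $\sum_it_iu_i$ and $t_ju_j-\sum_{i\ne j}t_iu_i$, and apply the upper bound to the latter vector. So when $L$ is close to 1, the section of $K$ by the span of the frame is close to a linear image of a cube.

**Definition 2.5** *The* cube dimension *$b(K)$ is the largest size of a $\frac32$-frame for $K$. A family $\mathcal K$ is* cubical *if there is a $\gamma>0$ such that $\max_{n\le N}b(K_n)\ge N^\gamma$ for all sufficiently large $N$.*

For example, $b(K)=n$ for a cube, and $b(K)\le2$ for a Euclidean ball. The choice of the constant $3/2$ is immaterial, by the blocking argument of James [12].

**Lemma 2.6** *Let $a,b\ge1$ be integers. If $K$ has an $L$-frame of size $b^a$, then it has an $L^{1/a}$-frame of size $b$.*

**Proof:** We use induction on $a$, the case $a=1$ being trivial. Split the frame into $b^{a-1}$ groups of size $b$. If one group is an $L^{1/a}$-frame, we are done. Otherwise each group has a signed sum of norm greater than $L^{1/a}$. Normalize these sums. By (1), they form an $L^{1-1/a}$-frame of size $b^{a-1}$. The induction hypothesis applies, and $(L^{1-1/a})^{1/(a-1)}=L^{1/a}$. □

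### 2.4 Some Known Results

**Theorem 2.7 (Zuckerman [23])** *For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate the maximum independent set of an $m$-vertex graph within $m^{1-\epsilon}$.*

**Theorem 2.8 (Downey and Fellows [7])** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no computable $f$ such that the existence of a $\kappa$-clique in a graph $(V,E)$ can be decided in time $f(\kappa)|V|^{O(1)}$.*

**Theorem 2.9 (see [10, Section 4.3])** *Let $\Phi$ be a convex function with Lipschitz constant $2^{\mathrm{poly}(N)}$ that can be evaluated to any given precision in polynomial time. Given a rational box of description length $\mathrm{poly}(N)$, one can find in time $\mathrm{poly}(N,t)$ a point of the box at which $\Phi$ is within $2^{-t}$ of its minimum over the box.*

We also use four classical inequalities. Here and below, $\xi_1,\xi_2,\dots$ are independent uniform signs whenever they appear under an expectation.

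- **John** (see [16]). Every norm on $\Re^n$ admits a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt n\,\|x\|$.
- **Bernstein** (see [5]). A real polynomial $\varphi$ of degree at most $d$ satisfies $|\varphi'(0)|\le d\max_{[-1,1]}|\varphi|$.
- **Khintchine** (see [21]). $\mathbf E|\sum_i\xi_it_i|\ge\|t\|_2/\sqrt2$.
- **Contraction** (see [18, Chapter 26]). If $T\subset\Re^\ell$ is bounded and each $\varphi_i:\Re\to\Re$ is 1-Lipschitz, then $\mathbf E\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\le\mathbf E\sup_{t\in T}\sum_i\xi_it_i$.

## 3 Hardness for Cubical Families

We begin with the easier direction, which places a standard embedding of graphs into $\ell_\infty$ inside a frame.

**Theorem 3.1** *Let $\mathcal K$ be efficient and cubical. For every $\mu<1/2$ and $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $\mathrm{DT}_{\mathcal K}[\mu]$ within $m^{1-\epsilon}$.*

**Proof:** Choose a rational $\delta>0$ and an integer $a$ such that
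$$(1-\mu)\frac{1-2\delta}{1+2\delta}\ge\frac12+\delta\qquad\text{and}\qquad(3/2)^{1/a}\le1+\delta .$$
For every large $m$, some $K_n$ with $n\le\lceil m^{a/\gamma}\rceil$ has a $\frac32$-frame of size $m^a$. By Lemma 2.6, it has a $(1+\delta)$-frame of size $m$.

Replace each frame vector by a rational vector $\tilde u_i$ within distance $\delta/m$ of it. Polynomially many bits suffice, because $\mathcal K$ is efficient. These vectors depend only on $m$, and they are the non-uniform advice of the reduction. By (1), the linear map $Ut=\frac{1-\mu}{1+2\delta}\sum_it_i\tilde u_i$ satisfies
$$\left(\tfrac12+\delta\right)\|t\|_\infty\le\|Ut\|\le(1-\mu)\|t\|_\infty. \tag{2}$$

Given a graph on $\{1,\dots,m\}$, define $p_v\in\Re^m$ for each vertex $v$ as follows. Its $u$-th coordinate is $2$ if $u=v$, is $-2$ if $u$ is adjacent to $v$, and is $0$ otherwise. Let $P=\{Up_1,\dots,Up_m\}$.

Let $S$ be an independent set, and let $c\in\Re^m$ be $+1$ on $S$ and $-1$ elsewhere. For $v\in S$, the coordinates of $p_v$ lie in $\{0,2\}$ on $S$ and in $\{0,-2\}$ outside $S$. Hence $\|p_v-c\|_\infty=1$, and (2) gives $V_\mu(n,P)\ge|S|$.

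Conversely, if $u$ and $v$ are adjacent, then $\|p_u-p_v\|_\infty=4$, so $\|Up_u-Up_v\|\ge2+4\delta$. Given any center $z$, we can compute a set of vertices that includes all $v$ with $Up_v\in B(z,1)$, and only $v$ with $Up_v\in B(z,1+\delta)$. This set is independent and has at least $|P\cap B(z,1)|$ elements. Theorem 2.7 completes the proof. □

## 4 Computation of Dense Translates

In this section we show that bodies without large frames admit sub-exponential algorithms at every positive margin.

**Theorem 4.1** *Let $\mathcal K$ be efficient, with $b(K_n)=n^{o(1)}$. For all constants $\mu,\theta\in(0,1)$, the problem $\mathrm{DT}_{\mathcal K}[\mu]$ can be solved in time $2^{O(n^\theta\log^2m)}\mathrm{poly}(N)$.*

Subsection 4.1 reduces the problem to listing candidate centers. Subsection 4.2 constructs a list whose length is governed by an analytic parameter of the body, and Subsection 4.3 relates that parameter to the cube dimension.

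### 4.1 Lists of Candidate Centers

Like the generic algorithm of [4], our algorithms compute a list of centers and return the best one.

**Lemma 4.2** *Fix $\tau>0$. Given a list that contains a center $z$ with $P_*\subseteq B(z,1-\tau)$, one can select a solution from the list in polynomial time per entry.*

**Proof:** For each entry, compute its distances to the input points to within $\tau/2$, and count the computed values that are at most $1-\tau/2$. Return an entry with the largest count. The count of $z$ is at least $V_\mu(n,P)$, and only points within distance 1 are ever counted. □

Since $P_*\subseteq B(p,2(1-\mu))$ for each $p\in P_*$, the list $P$ itself works whenever $\mu>1/2$. This is the algorithm that [4] uses for cubes.

### 4.2 The Averaged-Centers Algorithm

A function $F:\{\pm1\}^k\to\Re^n$ has the Fourier expansion $F(x)=\sum_S\hat F(S)\prod_{i\in S}x_i$. We abbreviate $\hat F(\{i\})=\mathbf E[x_iF(x)]$ by $\hat F(i)$, and define
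$$\rho_k(K)=\max_{F:\{\pm1\}^k\to K}\ \frac1k\sum_{i=1}^k\|\hat F(i)\| .$$
By duality, this is the worst-case Rademacher complexity of $K$ on $k$ linear functionals of norm at most 1. John's theorem and Parseval's identity give
$$\rho_k(K)\le\sqrt{n/k}. \tag{3}$$

Put $r=1-3\mu/4$, and fix an input point $p_0$. For $Q\subseteq P$, we use Theorem 2.9 to minimize $\max_{q\in Q\cup\{p_0\}}\|q-c\|$ approximately over a box that contains $p_0+K_n$. This deterministically yields a point $c(Q)$ such that
$$Q\cup\{p_0\}\subseteq P_*\quad\Longrightarrow\quad Q\cup\{p_0\}\subseteq B(c(Q),r). \tag{4}$$
We may round $c(Q)-p_0$ to a dyadic grid of mesh $2^{-\mathrm{poly}(n)}$ that does not depend on $Q$. For a tuple $q=(q_1,\dots,q_{k-1})$ of input points, let
$$Z(q)=2^{-(k-1)}\sum_{S\subseteq\{1,\dots,k-1\}}c(\{q_i:i\in S\}).$$

**Algorithm 4.3:** The parameters are $\mu$ and $k$. Let $T=\lceil8\log m/\mu\rceil$.

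1. For every $p_0\in P$ and every sequence $q^1,\dots,q^T$ of $(k-1)$-tuples from $P$, put the point $\frac1T\sum_tZ(q^t)$ on the list.
2. Select a center from the list by Lemma 4.2, with $\tau=\mu/4$.

The running time is $2^{O(k\log^2m/\mu)}\mathrm{poly}(N)$, and the output has $\mathrm{poly}(N,k)$ bits.

**Lemma 4.4** *If $\rho_k(K_n)\le\mu/12$, then Algorithm 4.3 solves $\mathrm{DT}_{\mathcal K}[\mu]$ on all inputs of dimension $n$.*

**Proof:** Write $\rho=\rho_k(K_n)$, take $p_0\in P_*$, and put $\Delta(p,z)=\max(0,\|p-z\|-r)$. If $p$ and the entries of $q$ lie in $P_*$, then $\|p-p_0\|\le2$ and $\|p_0-Z(q)\|\le r$. Thus $\Delta(p,Z(q))\le2$.

We first claim that for every distribution $\lambda$ on $P_*$ there is a tuple $q\in P_*^{k-1}$ with
$$\mathbf E_{p\sim\lambda}\,\Delta(p,Z(q))\le2\rho. \tag{5}$$
Fix $q_1,\dots,q_k\in P_*$, and let $F(x)=c(\{q_i:x_i=1\})-p_0$. By (4), $F$ takes values in $K_n$. The point $p_0+\mathbf E[F\mid x_i=1]$ lies in $B(q_i,r)$, by (4) and convexity. The point $p_0+\mathbf E[F\mid x_i=-1]$ equals $Z(q_{-i})$, where $q_{-i}$ omits the $i$-th entry. These two points differ by $2\hat F(i)$. Therefore
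$$\frac1k\sum_i\Delta(q_i,Z(q_{-i}))\le\frac2k\sum_i\|\hat F(i)\|\le2\rho .$$
Now draw $q_1,\dots,q_k$ independently from $\lambda$. All terms on the left have the same expectation, so some value of $q_{-k}$ satisfies (5).

Next we choose $q^1,\dots,q^T$ one at a time. After $t$ choices, give each $p\in P_*$ the weight
$$w_t(p)=2^{\frac12\sum_{j\le t}\Delta(p,Z(q^j))},$$
and choose $q^{t+1}$ by (5) with $\lambda$ proportional to $w_t$. Since $2^y\le1+y$ on $[0,1]$, each step multiplies the total weight by at most $1+\rho$. Hence $w_T(p)\le m(1+\rho)^T$ for all $p\in P_*$, and so
$$\frac1T\sum_t\Delta(p,Z(q^t))\le\frac{2\log m}T+3\rho\le\frac\mu2 .$$
By convexity, the candidate $\frac1T\sum_tZ(q^t)$ is within distance $r+\mu/2=1-\mu/4$ of every $p\in P_*$. □

### 4.3 From Large Rademacher Complexity to Large Frames

If $u_1,\dots,u_k$ is an $L$-frame, the function $F(x)=\sum_ix_iu_i/L$ shows that $\rho_k(K)\ge1/L$. Our main geometric result is a converse, which is useful when $k$ is at least a fixed power of the dimension.

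**Theorem 4.5** *Let $K\subset\Re^n$ be a body and let $0<\eta\le1$. Let $d,k\ge1$ be integers with $k\ge2^{21}/\eta^2$ and $k^d\ge n^2$. If $\rho_k(K)\ge\eta$, then $K$ has a $(96d/\eta)$-frame of size at least $\sqrt\eta\,k^{1/4}/8$.*

The proof is in the appendix. We apply the theorem in the following form.

**Corollary 4.6** *For all $\eta,\theta\in(0,1)$ there are $\gamma>0$ and $N_0$ with the following property. If $N\ge N_0$ and $K$ is a body of dimension at most $N$, then*
$$\rho_{\lceil N^\theta\rceil}(K)<\eta\qquad\text{or}\qquad b(K)\ge N^\gamma .$$

**Proof:** Let $d=\lceil2/\theta\rceil$ and $L=96d/\eta$, and choose an integer $a$ with $L^{1/a}\le3/2$. Suppose that the first alternative fails and that $N$ is large. Theorem 4.5 gives an $L$-frame of size at least $N^{\theta/5}$. Lemma 2.6 then gives $b(K)\ge\lfloor N^{\theta/(5a)}\rfloor\ge N^{\theta/(6a)}$. □

**Proof of Theorem 4.1:** Apply Corollary 4.6 with $\eta=\mu/12$, taking the dimension bound to be $n$. For large $n$ the second alternative is excluded, so Lemma 4.4 applies with $k=\lceil n^\theta\rceil$. For the finitely many other dimensions, (3) allows $k=\lceil144n/\mu^2\rceil$. □

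## 5 The Two Possible Hardness Thresholds

A family that is not cubical need not satisfy $b(K_n)=n^{o(1)}$, since it may contain cubes in a sparse set of dimensions. Even so, it cannot support a reduction from SAT.

**Theorem 5.1** *Assume (H), and let $\mathcal K$ be efficient. If $\mathrm{DT}_{\mathcal K}[\mu]$ is $\mathcal{NP}$-hard for some $\mu>0$, then $\mathcal K$ is cubical.*

**Proof:** Let $k(n)$ be the least $k$ with $\rho_k(K_n)\le\mu/12$. By (3), $k(n)=O(n)$. Let $f$ be the function that Algorithm 4.3 computes when it uses $k=k(n)$ in dimension $n$. This function solves $\mathrm{DT}_{\mathcal K}[\mu]$ and has polynomial output length.

By assumption, there is a $c\ge1$ such that, for large $s$, SAT on formulas of length at most $s$ has circuits of size at most $s^c$ with gates for $f$. We count wires in the size, so every query has length at most $s^c$.

Take $\gamma$ from Corollary 4.6, with $\eta=\mu/12$ and $\theta=\sigma/(2c)$. Suppose that $\mathcal K$ is not cubical. Then there are infinitely many $N\ge N_0$ such that $b(K_n)<N^\gamma$ for all $n\le N$. For these $N$, the corollary gives $k(n)\le\lceil N^\theta\rceil$ for all $n\le N$.

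An input of length at most $N$ has $n,m\le N$. Hard-wiring the values $k(1),\dots,k(N)$, we obtain circuits of size $2^{O(N^\theta\log^2N)}$ that compute $f$ on all such inputs. Substitute them for the oracle gates in the circuit for $s=\lfloor N^{1/c}\rfloor$. For infinitely many $s$, this yields ordinary circuits for SAT of size $2^{O(s^{\sigma/2}\log^2s)}$, contradicting (H). □

**Corollary 5.2** *Assume (H). For an efficient family $\mathcal K$, the following statements are equivalent, with hardness understood as in Subsection 2.2:*

1. *$\mathrm{DT}_{\mathcal K}[\mu]$ is $\mathcal{NP}$-hard for some $\mu>0$.*
2. *$\mathcal K$ is cubical.*
3. *For all $\mu<1/2$ and $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate $\mathrm{DT}_{\mathcal K}[\mu]$ within $m^{1-\epsilon}$.*

*In particular, the hardness threshold is $1/2$ if $\mathcal K$ is cubical, and $0$ otherwise.*

**Proof:** Theorems 5.1 and 3.1 give $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow1$ is immediate. For $\mu>1/2$ the problem is solvable in polynomial time, so under (H) it is not $\mathcal{NP}$-hard. □

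## 6 Bodies Close to the Cross-Polytope

We now show that the tractability threshold obeys no such restriction. Call a family *$D$-close to $\ell_1$* if its norms satisfy
$$\|x\|_1/D\le\|x\|\le\|x\|_1 .$$

**Theorem 6.1** *Let $D\in[1,3]$ be rational, and put $\mu_D=(D-1)/(D+1)$.*

1. *For every efficient family $\mathcal K$ that is $D$-close to $\ell_1$, the problem $\mathrm{DT}_{\mathcal K}[\mu]$ can be solved in quasi-polynomial time for each $\mu>0$, and in polynomial time for each $\mu>\mu_D$.*
2. *There is an explicit efficient family $\mathcal K^D$ of polytopes, $D$-close to $\ell_1$, such that $\mathrm{DT}_{\mathcal K^D}[\mu]$ has no polynomial-time algorithm for any $\mu<\mu_D$, unless $\mathrm{FPT}=\mathrm{W}[1]$.*

*Hence, if $\mathrm{FPT}\ne\mathrm{W}[1]$, every rational number in $[0,1/2]$ is a tractability threshold.*

The quasi-polynomial bound follows from Lemma 4.4. Given $F:\{\pm1\}^k\to K_n$, choose $f_i\in\{\pm1\}^n$ with $f_i\cdot\hat F(i)=\|\hat F(i)\|_1$. Then
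$$\sum_i\|\hat F(i)\|\le\mathbf E\Big[\Big(\sum_i\xi_if_i\Big)\cdot F(\xi)\Big]\le D\,\mathbf E\Big\|\sum_i\xi_if_i\Big\|_\infty\le D\sqrt{2k\ln(2n)},$$
by the usual bound on the maximum of $2n$ sub-Gaussian variables. So $k=O(\mu^{-2}\log(2n))$ suffices. The next two subsections prove the remaining claims.

### 6.1 The Bounding-Box Algorithm

Let $\mu>\mu_D$, that is, $1/(1-\mu)>(1+D)/2$. Choose a rational $\epsilon>0$ with
$$\frac{1+D}2+4\epsilon<\frac1{1-\mu},$$
and put $\beta=(1+D)/2+\epsilon$. Scale the input by $1/(1-\mu)$, so that $P_*\subseteq B(c,1)$ for some $c$. By Lemma 4.2, it suffices to list a center within distance $\beta+3\epsilon$ of all points of $P_*$.

Let $\mathrm{box}(Q)$ denote the smallest axis-aligned box that contains $Q$. We first show that a good center lies in the box of a few input points.

**Lemma 6.2** *There are a set $Q\subseteq P_*$ with $1\le|Q|\le1+D/\epsilon$ and a point $c'\in\mathrm{box}(Q)$ such that $P_*\subseteq B(c',\beta)$.*

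**Proof:** Start with one point of $P_*$ in $Q$. The $\ell_1$-distance from $c$ to $\mathrm{box}(Q)$ is then at most $D$. While adding some point of $P_*$ to $Q$ would reduce this distance by more than $\epsilon$, add such a point. This happens at most $D/\epsilon$ times. Let $c'$ be the point of the final box that is nearest to $c$ in the $\ell_1$-norm, and let $a=\|c-c'\|_1$.

Take $p\in P_*$, and let $c''$ be the coordinate-wise median of $c$, $c'$ and $p$. Since $c''\in\mathrm{box}(Q\cup\{p\})$, we have $\|c-c''\|_1\ge a-\epsilon$. Coordinate by coordinate, one checks that
$$\|p-c'\|_1=\|p-c\|_1+\|c'-c\|_1-2\|c-c''\|_1 .$$
It follows that $\|p-c'\|\le D-a+2\epsilon$. The triangle inequality also gives $\|p-c'\|\le1+a$. The average of these two bounds is $\beta$. □

Fix this $Q$, and let $\nu_1,\dots,\nu_n$ be the side lengths of its box. They satisfy
$$\sum_j\nu_j\le\sum_{q\in Q}\|q-c\|_1\le\Lambda,\qquad\text{where }\Lambda=D(1+D/\epsilon).$$
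Define $|x|_Q^2=\sum_{j:\nu_j>0}x_j^2/\nu_j$. For $x,y\in\mathrm{box}(Q)$, the definition and the Cauchy–Schwarz inequality give
$$|x-y|_Q^2\le\Lambda\qquad\text{and}\qquad\|x-y\|^2\le\|x-y\|_1^2\le\Lambda|x-y|_Q^2. \tag{6}$$
Let $q_0$ be the first point of $Q$ in the input order. For non-empty $S\subseteq P$, let $z_S$ be the minimizer over $\mathrm{box}(Q)$ of
$$\Phi_S(z)=\max_{p\in S}\|p-z\|+\frac\epsilon\Lambda|z-q_0|_Q^2 .$$
Strong convexity and (6) imply that, for all $z\in\mathrm{box}(Q)$,
$$\Phi_S(z)\ge\Phi_S(z_S)+\frac\epsilon{\Lambda^2}\|z-z_S\|^2. \tag{7}$$

**Lemma 6.3** *There is a set $S\subseteq P_*$ with $1\le|S|\le1+(\beta+\epsilon)\Lambda^2/\epsilon^3$ such that $P_*\subseteq B(z_S,\beta+2\epsilon)$.*

**Proof:** Every non-empty $S\subseteq P_*$ satisfies $0\le\Phi_S(z_S)\le\Phi_S(c')\le\beta+\epsilon$. Start with a single point in $S$. If some $p\in P_*$ has $\|p-z_S\|>\beta+2\epsilon$, pass to $S'=S\cup\{p\}$. Then $\|p-z_{S'}\|\le\beta+\epsilon$, so $\|z_{S'}-z_S\|>\epsilon$. By (7),
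$$\Phi_{S'}(z_{S'})\ge\Phi_S(z_{S'})>\Phi_S(z_S)+\epsilon^3/\Lambda^2 .$$
Hence there are at most $(\beta+\epsilon)\Lambda^2/\epsilon^3$ such steps. □

**Algorithm 6.4:**

1. For every pair $Q,S$ of subsets of $P$ that obey the size bounds of Lemmas 6.2 and 6.3, minimize $\Phi_S$ over $\mathrm{box}(Q)$ to within $\epsilon^3/\Lambda^2$. Put the resulting point on the list.
2. Undo the scaling, and select a center by Lemma 4.2.

The size bounds are constants, so by Theorem 2.9 the algorithm runs in polynomial time. For the pair given by the two lemmas, (7) shows that the computed point is within distance $\epsilon$ of $z_S$. It is therefore within $\beta+3\epsilon$ of all points of $P_*$. This proves the first part of Theorem 6.1.

### 6.2 A Matching Lower Bound

We first define $K^D_n$. For $n<8$ we take the cross-polytope. Otherwise let $h=\lfloor\log_8n\rfloor$ and $g=\lfloor\sqrt h\rfloor$, and let $\mathbb F$ be the field with $2^h$ elements, written in a fixed basis over $\mathbb F_2$.

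For $a,u\in\mathbb F$, let $\chi_a(u)\in\{\pm1\}^g$ consist of the first $g$ bits of the product $au$, written as signs. If $u\ne u'$ and $a$ is uniform, then $a(u-u')$ is uniform. Hence
$$\Pr_a[\chi_a(u)=\chi_a(u')]=2^{-g}. \tag{8}$$

Let $W$ be the space of arrays $w=(w_a)_{a\in\mathbb F}$ of real $g\times g$ matrices, with the norm
$$\|w\|_W=2^{-h}\sum_a\max_{i,j}|w_a(i,j)| .$$
We define a linear map $A:\Re^n\to W$ by naming some of the standard basis vectors and specifying their images.

**Edge coordinates.** There is a basis vector $e_{i,u,j,v}$ for all $1\le i<j\le g$ and $u,v\in\mathbb F$. In its image, the matrix at each position $a$ has row $i$ equal to $\chi_a(u)$, row $j$ equal to $\chi_a(v)$, and all other rows zero.

**Center coordinates.** There is a basis vector $e_{a,\psi}$ for all $a\in\mathbb F$ and $\psi\in\{\pm1\}^{g\times g}$. Its image has the matrix $2^h\psi$ at position $a$, and zero matrices elsewhere.

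This uses at most $(h+1)4^h\le8^h\le n$ basis vectors, and the others are mapped to zero. Each image has norm at most 1, so $\|Ax\|_W\le\|x\|_1$. Let $K_n^D$ be the unit ball of
$$\|x\|=\max\big(\|x\|_1/D,\ \|Ax\|_W\big).$$
These bodies are polytopes, they are $D$-close to $\ell_1$, and their norms can be computed exactly in polynomial time.

**Proof of Theorem 6.1, second part:** Let $\mu<\mu_D$ and $r=1-\mu$, so that $r(D+1)>2$. Given a simple graph $(V,E)$ and $\kappa\ge2$, choose the least $h$ for which
$$2^h\ge|V|,\qquad g\ge\kappa,\qquad r(D+1)(1-2^{-g})>2 .$$
Put $n=8^h$, and note that $n=O(8^{\kappa^2}|V|^3)$. Identify $V$ with a subset of $\mathbb F$. The input $P$ consists of the points
$$p_{i,u,j,v}=\frac{r(D+1)}2\,e_{i,u,j,v},$$
for all $1\le i<j\le\kappa$ and all ordered pairs $(u,v)$ of adjacent vertices. We say that this point *assigns* $u$ to $i$ and $v$ to $j$.

Suppose that $v_1,\dots,v_\kappa$ form a clique. Let $\psi_a$ be the sign matrix whose row $i$ is $\chi_a(v_i)$ for $i\le\kappa$, and whose other entries are $1$. Put
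$$c=\frac{r(D-1)}2\cdot2^{-h}\sum_ae_{a,\psi_a}.$$
For $p=p_{i,v_i,j,v_j}$ we have $\|p-c\|_1=rD$. In every matrix of $A(p-c)$, the entries in rows $i$ and $j$ have absolute value $r(D+1)/2-r(D-1)/2=r$. All other entries have absolute value $r(D-1)/2\le r$. Thus $\|p-c\|\le r$, and $V_\mu(n,P)\ge\binom\kappa2$.

Conversely, suppose that two input points assign different vertices $u,u'$ to the same index $i$. Whenever $\chi_a(u)\ne\chi_a(u')$, their images under $A$ differ by $r(D+1)$ in some entry of row $i$ at position $a$. By (8), the two points are at distance at least $r(D+1)(1-2^{-g})>2$.

The input points in any one translate of $K^D_n$ therefore assign at most one vertex to each index. In particular, at most one of them belongs to each pair $i<j$. If there are $\binom\kappa2$ such points, then every pair occurs, and the assigned vertices form a $\kappa$-clique.

Hence a solution $z$ satisfies $|P\cap B(z,1)|\ge\binom\kappa2$ if and only if the graph has a $\kappa$-clique. A polynomial-time algorithm would decide this in time $2^{O(\kappa^2)}|V|^{O(1)}$, and Theorem 2.8 applies. □

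## 7 Conclusions

We close with the limitations of these results and the questions they leave open.

- We have treated only centrally symmetric bodies. Without symmetry, even the trivial algorithm for margins above $1/2$ can fail. We do not know which hardness thresholds occur in that setting.
- The reduction in Theorem 3.1 receives a frame as advice. It is an ordinary polynomial reduction whenever such frames can be constructed in polynomial time. We do not know whether the equivalence of statements 1 and 3 in Corollary 5.2 holds for uniform reductions.
- The polytopes of Subsection 6.2 were designed for the reduction. It would be interesting to know whether a classical norm has a tractability threshold strictly between $0$ and $1/2$. The trace norm is a natural candidate.
- We have not optimized the exponents in Theorem 4.5. Sharper bounds would give a more precise relation between the cube dimension of a body and the running time that it requires.

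## A Proof of Theorem 4.5

We are given a function $F:\{\pm1\}^k\to K$ with $\sum_i\|\hat F(i)\|\ge\eta k$. If $F$ were linear, its large coefficients would already form a frame after normalization. The proof has three steps. We pass to a function that is close to having degree $d$, bound its linear part on average, and then select coefficients for which the bound holds for all signs.

Fix a Euclidean norm with $\|x\|\le|x|\le\sqrt n\,\|x\|$. By Parseval's identity, $\sum_S|\hat F(S)|^2\le n$.

For $u\in[-1,1]$, let $T_u$ be the operator that multiplies each Fourier coefficient of degree $j$ by $u^j$. Equivalently,
$$T_uF(x)=\mathbf E\,F(x_1\zeta_1,x_2\zeta_2,\dots),$$
where the $\zeta_i$ are independent signs of mean $u$. Thus $T_u$ maps $K$-valued functions to $K$-valued functions, and $\mathbf E\|T_uH\|\le\mathbf E\|H\|$ for every function $H$.

**Lemma A.1** *There are a set $I$ of $s=\lfloor\sqrt k\rfloor$ indices and a function $G:\{\pm1\}^I\to K$ such that*
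$$\frac1s\sum_{i\in I}\|\hat G(i)\|\ge\frac\eta4\qquad\text{and}\qquad\sum_{|U|>d}|\hat G(U)|^2\le1 .$$

**Proof:** Choose $I$ uniformly among the $s$-subsets of $\{1,\dots,k\}$. Obtain $G$ from $T_{1/2}F$ by fixing the variables outside $I$ to independent uniform signs $y_j$. Then $G$ takes values in $K$, and for $U\subseteq I$,
$$\hat G(U)=\sum_{S:\,S\cap I=U}2^{-|S|}\hat F(S)\prod_{j\in S\setminus I}y_j. \tag{9}$$
Denote the left-hand sides of the two required inequalities by $X$ and $Y$. Note that $X\le1$ and $Y\ge0$ always hold.

By (9), $\mathbf E_y\hat G(i)=\hat F(i)/2$ for $i\in I$. Each index belongs to $I$ with probability $s/k$, so Jensen's inequality gives $\mathbf EX\ge\eta/2$.

The monomials in (9) are orthonormal functions of $y$. Therefore
$$\mathbf EY=\sum_S4^{-|S|}\,|\hat F(S)|^2\,\Pr[\,|S\cap I|>d\,].$$
A fixed set of $d+1$ indices lies in $I$ with probability at most $(s/k)^{d+1}\le k^{-(d+1)/2}$, and $S$ has at most $2^{|S|}$ subsets of that size. Using $k^d\ge n^2$, we obtain
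$$\mathbf EY\le n\,k^{-(d+1)/2}\le k^{-1/2}\le\eta/4 .$$
Some choice of $I$ and $y$ thus has $X-Y\ge\eta/4$. For this choice, $X\ge\eta/4$ and $Y\le1$. □

**Lemma A.2** *There are $\ell\ge\eta\sqrt k/16$ vectors $u_1,\dots,u_\ell$ of norm 1 with $\mathbf E\|\sum_i\xi_iu_i\|\le16d/\eta$.*

**Proof:** Take $G$ from Lemma A.1, and let $H$ be the part of its Fourier expansion of degree at most $d$. Then
$$\mathbf E\|H\|\le\mathbf E\|G\|+\big(\mathbf E|G-H|^2\big)^{1/2}\le2 .$$
Put $v_i=\hat G(i)$. For each $x\in\{\pm1\}^I$, choose a linear functional $f_x$ of dual norm 1 with $f_x(\sum_ix_iv_i)=\|\sum_ix_iv_i\|$. The function
$$\varphi(u)=\mathbf E_x\,f_x\big(T_uH(x)\big)$$
is a real polynomial of degree at most $d$, and $|\varphi|\le2$ on $[-1,1]$. Bernstein's inequality gives
$$\mathbf E\Big\|\sum_i\xi_iv_i\Big\|=\varphi'(0)\le2d .$$
The map $t\mapsto\mathbf E\|\sum_i\xi_it_iv_i\|$ is convex and takes the same value at all sign vectors $t$. Hence
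$$\mathbf E\Big\|\sum_i\xi_it_iv_i\Big\|\le2d\,\|t\|_\infty\qquad\text{for all }t\in\Re^I. \tag{10}$$

The norms $\|v_i\|$ are at most 1, and their mean is at least $\eta/4$. So at least $\eta s/8\ge\eta\sqrt k/16$ of them are at least $\eta/8$. Apply (10) with $t_i=1/\|v_i\|$ for these indices and $t_i=0$ for the others. □

The last step is a form of the theorem of Alon and Milman [1]. For completeness we include a proof by random selection, an approach due to Talagrand [22].

**Lemma A.3** *Let $u_1,\dots,u_\ell$ have norm 1, where $\ell>64$, and suppose that $\mathbf E\|\sum_i\xi_iu_i\|\le M$. Then at least $\sqrt\ell/2$ of these vectors form a $6M$-frame.*

**Proof:** Let $f$ range over the linear functionals of dual norm at most 1. The largest norm of a signed sum of the vectors indexed by a set $J$ is
$$R(J)=\sup_f\sum_{i\in J}|f(u_i)| .$$
By the inequalities of Cauchy–Schwarz and Khintchine, each $f$ satisfies
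$$\sum_{i=1}^\ell|f(u_i)|\le\sqrt{2\ell}\ \mathbf E\Big|\sum_i\xi_if(u_i)\Big|\le\sqrt{2\ell}\,M. \tag{11}$$

Let $\delta_i$ and $\delta_i'$ be independent $\{0,1\}$-valued variables of mean $\ell^{-1/2}$, and let $J=\{i:\delta_i=1\}$. Then
$$\begin{aligned}
\mathbf ER(J)&\le\sqrt2M+\mathbf E\sup_f\sum_i(\delta_i-\ell^{-1/2})\,|f(u_i)|\\
&\le\sqrt2M+\mathbf E\sup_f\sum_i\xi_i\,|\delta_i-\delta_i'|\,|f(u_i)|\\
&\le\sqrt2M+\mathbf E\sup_f\sum_i\xi_if(u_i)\ <\ 3M .
\end{aligned}$$
The first line uses (11). The second uses Jensen's inequality and the symmetry of $\delta_i-\delta_i'$. The third uses the contraction inequality.

By Markov's inequality, $\Pr[R(J)>6M]<1/2$. The size of $J$ has mean $\sqrt\ell$ and variance at most $\sqrt\ell$, so Chebyshev's inequality gives $\Pr[\,|J|<\sqrt\ell/2\,]\le4/\sqrt\ell<1/2$. Some $J$ avoids both events. □

Since $k\ge2^{21}/\eta^2$, Lemma A.2 provides $\ell\ge\eta\sqrt k/16>64$ vectors. Applying Lemma A.3 to them with $M=16d/\eta$ gives a $(96d/\eta)$-frame of size at least $\sqrt\eta\,k^{1/4}/8$. This proves Theorem 4.5. □
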